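\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LS}{\mathcal{L}_S}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Stochastic Particle Gradient Descent Converges\\ to a Finite Ensemble without Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic particle gradient descent trains an infinite ensemble by transporting a probability measure on base classifiers, with neither a penalty nor injected noise. Its convergence theorem, due to Nitanda and Suzuki, produces one approximately stationary iterate and leaves open whether the ensemble converges. The usual tools do not settle this, because particles escape to infinity and the \L{}ojasiewicz inequality fails. We prove convergence of the unmodified method for the exponential and logistic losses. For tanh linear classifiers and soft decision trees, all training margins converge almost surely, for every dataset and every initial measure. For linear classifiers and almost every dataset, the classifier itself converges to a finite vote of tanh units and halfspaces. If the initial measure has a density, each halfspace is the hard-margin support vector machine of the examples that it classifies correctly. For a fixed finite number of particles, we also improve the iteration complexity from $O(\epsilon^{-2})$ to $O(\epsilon^{-3/2})$. The main new tool is a \emph{rigidity property} of stationary ensembles, derived from Ax's transcendence theorem.
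\end{abstract}

\section{Introduction}
An ensemble predicts a binary label by a weighted vote of base classifiers. Its generalization error is bounded in terms of its margins on the training data, regardless of the number of voters \cite{sfbl}. This led Nitanda and Suzuki \cite{ns} to optimize directly over probability measures on the base classifiers. Their method, \emph{stochastic particle gradient descent} (SPGD), pushes the current measure forward along a stochastic gradient field. The total weight is always one, so they impose no penalty and do not stop early.

The convergence theorem of \cite{ns} states that, with a learning rate $\eta=O(\epsilon)$, one of the first $O(1/(\eta\epsilon))$ iterates has expected squared gradient norm at most $\epsilon$. Under an additional tightness assumption, a subsequence of the measures converges. For a method meant to be run without early stopping, two questions remain. Does the ensemble settle down, and what classifier does it produce?

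There are two obstacles. First, particles can escape to infinity, so tightness fails even with one training example. Second, stationary measures form continua along which the loss varies. This rules out the \L{}ojasiewicz inequality on which finite-dimensional convergence proofs rest. A closely related flow with a polynomial potential can indeed oscillate forever, although it converges for any finite number of particles \cite{pp}.

In this paper, we answer both questions for the linear base classifiers of \cite{ns}, the model for which the assumptions of that paper were verified. We answer the first, at the level of margins, for wider classes. If the margins oscillated, there would be uncountably many stationary ensembles with the same weights and different margins. We exclude this by showing that such a family would make the exponential function satisfy too many algebraic relations. Once the margins converge, we follow each particle to its limit, finite or infinite.

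\subsection*{Contributions}
\begin{itemize}
\item We prove that the margins of SPGD converge almost surely for linear classifiers and soft decision trees, with no condition on the data, the initial measure or the trajectory (Theorem \ref{thm:margin}). For arbitrary analytic base classifiers, the same holds on bounded trajectories after an arbitrarily small random perturbation of the loss.
\item For linear classifiers and almost every dataset, we prove that the infinite ensemble converges to a finite one, and we find the exact asymptotics of escaping particles (Theorem \ref{thm:main}). An initial density yields second-order optimality of the limit and identifies its halfspaces as support vector machines (Theorem \ref{thm:second}).
\item For the finite-particle variant used in practice, we replace the bound $O(1/(\eta\epsilon))$ by the sharp bound $O(1/(\eta\sqrt\epsilon))$ on the expected time to reach an $\epsilon$-accurate iterate (Theorem \ref{thm:rate}). For general initial measures, the old bound is sharp up to logarithms (Proposition \ref{prop:sharp}).
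\end{itemize}

\subsection*{Related Work}
SPGD is a stochastic discretization of the mean-field dynamics of wide networks. For homogeneous and partially homogeneous models, Chizat and Bach \cite{cb18} showed that this flow reaches a global minimizer \emph{provided that it converges}; see \cite{ppp} for recent extensions. Their description of its implicit bias \cite{cb20} also assumes convergence. Convergence is known when noise and a confining penalty are added \cite{nws,chizat}, when a \L{}ojasiewicz inequality on measures is assumed \cite{luu,hc}, and for certain kernel discrepancies \cite{cccf}. To our knowledge, no earlier result gives convergence of unregularized SPGD from a general initial measure.

The closest ideas come from phase transition models. Andrews and Ball \cite{ab} and Ball and \c{S}eng\"ul \cite{bs} proved convergence of scalar nonlocal flows under a nondegeneracy hypothesis that excludes curves of equilibria with fixed phase fractions. Park and Pego \cite{pp} showed that convergence can fail without it. Our rigidity property is a multidimensional counterpart of that hypothesis, and we prove it instead of assuming it. The proof uses Ax's theorem \cite{ax} in a form that is familiar in differential algebra \cite{kirby}.

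Logarithmic escape toward a maximum-margin direction was found by Soudry et al.\ \cite{soudry} for separable linear classification. The normalized margin is used as a Lyapunov function in \cite{ll,jt} for homogeneous networks that already fit the data, and we borrow this device. Our model is not homogeneous, and our particles may misclassify examples forever. Saddle escape on measures has been obtained through random perturbations \cite{yks,kns}. We use only the initial density, in the spirit of \cite{lee}.

Finally, an $O(\epsilon^{-3/2})$ complexity is known for variance-reduced methods \cite{spider}, and is optimal among dimension-free bounds for their oracle model \cite{arj}. Improved rates for plain stochastic gradient descent are known on bounded trajectories of analytic losses \cite{tadic} and under an assumed global gradient inequality \cite{fat}. Our contribution there is to prove a global inequality on the unbounded parameter space, by an o-minimal argument in the tradition of \cite{kur}.

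\section{Infinite Ensembles and Base Classifiers}
Let $S=\{(x_j,y_j)\}_{j=1}^N$ be a dataset with $y_j\in\{-1,1\}$, and let $h(\theta,x)\in[-1,1]$ be a base classifier with parameter $\theta\in\R^d$. A Borel probability measure $\mu$ defines the ensemble $h_\mu(x)=\int h(\theta,x)\,d\mu(\theta)$. We write
\[
H(\theta)=\bigl(-y_jh(\theta,x_j)\bigr)_{j=1}^N,\qquad u(\mu)=\int H\,d\mu\in[-1,1]^N,
\]
so that $-u(\mu)$ is the vector of margins.

\begin{example}[Linear Classifier]\label{ex:lin}
For $x\in\R^d$, let $h(\theta,x)=\tanh(\theta^\top x)$.
\end{example}

\begin{example}[Soft Decision Tree]\label{ex:tree}
Fix a finite binary tree with a parameter vector $\theta_v$ at each node $v$. An internal node sends $x$ to its two children with probabilities $(1\pm\tanh\theta_v^\top x)/2$, and a leaf outputs $\tanh\theta_v^\top x$. Let $h(\theta,x)$ be the expected output.
\end{example}

Let $l:\R\to\R$ be the loss. Our first assumption is the smoothness assumption of \cite{ns}. The second implies the first and covers both examples.

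\begin{assumption}[Smoothness]\label{as:smooth}
The functions $l$ and $H$ are $\mathcal C^2$, and the first and second derivatives of $H$ are bounded.
\end{assumption}

\begin{assumption}[Sigmoidal model]\label{as:sig}
There are vectors $\ell_1,\dots,\ell_q\in\R^d$ and a polynomial map $R:\R^q\to\R^N$ such that $H(\theta)=R(\tanh\ell_1^\top\theta,\dots,\tanh\ell_q^\top\theta)$. The loss is $l(t)=e^{t/\alpha}$ or $l(t)=\log(1+e^{t/\alpha})$ for some $\alpha>0$.
\end{assumption}

\section{Optimization Problem}
The objective is $\LS(\mu)=\frac1N\sum_j l(u_j(\mu))$. In this section, we study its stationary points.

\subsection{Local Optimality Condition}
For $u\in\R^N$, define
\[
r(u)=\tfrac1N\bigl(l'(u_j)\bigr)_{j=1}^N,\qquad V_u(\theta)=r(u)^\top H(\theta),\qquad g(\mu)=\|\nabla V_{u(\mu)}\|_{L^2(\mu)}.
\]
The field $\nabla V_{u(\mu)}$ is the functional gradient of \cite{ns}, and $g(\mu)=0$ is their local optimality condition.

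The loss is not locally constant on the solutions of this condition. To see this, take Example \ref{ex:lin} with $d=1$, the exponential loss, and $S=\{(2,1),(1,-1)\}$. Since $V_u'$ is even, the measure $m\delta_\theta+(1-m)\delta_{-\theta}$ is stationary exactly when $V'_{(2m-1)H(\theta)}(\theta)=0$. The function $V_0$ is a positive multiple of $\tanh\theta-\tanh2\theta$. It has a nondegenerate critical point $\bar\theta>0$ with $V_0(\bar\theta)<0$. The implicit function theorem gives a curve of stationary measures through $(m,\theta)=(1/2,\bar\theta)$, and at that point $d\LS/dm=2V_0(\bar\theta)\ne0$. Hence no inequality $|\LS(\mu)-\LS(\bar\mu)|^a\le Cg(\mu)$ holds near the corresponding measure $\bar\mu$.

\subsection{Rigidity Property}
Along the curve above, mass moves between two different levels of $V_u$. Rigidity says that the margins cannot vary without such a transfer.

Let $\Theta_0\subset\R^d$ be a closed set on which $\nabla H$ is bounded. Let $K$ be the closure of $\{(H(\theta),(\nabla H_j(\theta))_j):\theta\in\Theta_0\}$, which is compact. The \emph{critical outputs}, including those reached only at infinity, form the set
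\[
C_u=\Bigl\{a:\ (a,\Xi)\in K\text{ and }\sum\nolimits_j r_j(u)\Xi_j=0\text{ for some }\Xi\Bigr\}.
\]
For positive weights $m=(m_1,\dots,m_n)$ with sum one, let $U_m$ be the set of $u\in[-1,1]^N$ that admit a representation
\begin{equation}\label{eq:Um}
u=\sum_{i=1}^n m_i\sum_{b=0}^N\beta_{ib}a_{ib},\qquad \sum_b\beta_{ib}=1,\qquad r(u)^\top a_{ib}=r(u)^\top a_{i0},
\end{equation}
with $a_{ib}\in C_u$ and $\beta_{ib}\ge0$. Thus each mass $m_i$ may be spread freely over one critical level. We call the problem \emph{rigid on $\Theta_0$} if the following hold.
\begin{itemize}
\item[(R1)] For every $u\in[-1,1]^N$, the set $\Sigma_u=\{r(u)^\top a:a\in C_u\}$ is finite.
\item[(R2)] For every $n$, $m$ and $c\in\R$, the set $\{u\in U_m:\frac1N\sum_jl(u_j)=c\}$ is finite.
\end{itemize}
Critical points are not required to be isolated.

\begin{theorem}[Rigidity]\label{thm:rigid}
(i) Under Assumption \ref{as:sig}, the problem is rigid on $\R^d$ for every dataset.

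(ii) Let $H$ be real analytic, let $l_0$ be $\mathcal C^\infty$, and let $\delta>0$. Put $l(t)=l_0(t)+\sum_{p\ge0}\gamma_pt^p$, where the $\gamma_p$ are independent and uniform on $[-\delta/p!,\delta/p!]$. Then almost surely the problem is rigid on every closed ball.
\end{theorem}

Part (ii) covers the neural network base classifiers of \cite{ns}, of any depth and with any analytic activation.

\section{Stochastic Particle Gradient Descent}
Let $\mu_0$ be any Borel probability measure, and let $j_0,j_1,\dots$ be independent and uniform on $\{1,\dots,N\}$. Starting from $\phi_0=id$, SPGD \cite[Algorithm 1]{ns} sets $\mu_k=\phi_{k\sharp}\mu_0$, $u^k=u(\mu_k)$, and
\begin{equation}\label{eq:spgd}
\phi_{k+1}=T_k\circ\phi_k,\qquad T_k(\theta)=\theta-\eta_kN\,r_{j_k}(u^k)\nabla H_{j_k}(\theta).
\end{equation}
The practical variant \cite[Algorithm 3]{ns} is the case where $\mu_0$ is an empirical measure.

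\subsection{Convergence of the Margins}
\begin{assumption}[Learning rates]\label{as:step}
The rates $\eta_k>0$ are deterministic, $\sum_k\eta_k=\infty$, and $\sum_k\eta_k^2<\infty$.
\end{assumption}
Any finite initial segment of the rates is allowed, so the results below can be combined with the finite-time guarantee of \cite{ns}. We begin with an adaptation of a classical fact \cite{bt}.

\begin{proposition}\label{prop:last}
Under Assumptions \ref{as:smooth} and \ref{as:step}, almost surely $\LS(\mu_k)$ converges, $g(\mu_k)\to0$, and $\nabla V_{u^k}(\phi_k(\theta))\to0$ for $\mu_0$-almost every $\theta$.
\end{proposition}

\begin{theorem}[Convergence of the margins]\label{thm:margin}
Suppose Assumption \ref{as:step} holds.

(i) Under Assumption \ref{as:sig}, for every dataset and every $\mu_0$, the sequence $u^k$ converges almost surely.

(ii) For almost every loss in Theorem \ref{thm:rigid}(ii) and every $\mu_0$, the sequence $u^k$ converges almost surely on the event that the supports of the $\mu_k$ are uniformly bounded.
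\end{theorem}

\subsection{Convergence of the Classifier}
We now consider Example \ref{ex:lin}. We call the inputs \emph{generic} if their $Nd$ coordinates are algebraically independent over $\Q$. This holds with probability one when they are drawn independently from a density. For $w\in\R^d$, let $A(w)=\{j:|w^\top x_j|=1\}$, and define
\[
\mathcal W=\Bigl\{w:\ \min_j|w^\top x_j|=1,\quad w\in\operatorname{span}\{x_j:j\in A(w)\}\Bigr\}.
\]
This set is finite, because $w\in\mathcal W$ is determined by $A(w)$ and the signs of $w^\top x_j$. We write $t_k=1+\sum_{i<k}\eta_i$, $u^*=\lim u^k$ and $V_*=V_{u^*}$.

\begin{theorem}[Convergence Theorem]\label{thm:main}
Consider Example \ref{ex:lin} with generic inputs, under Assumptions \ref{as:sig} and \ref{as:step}. For every $\mu_0$, the following holds almost surely. The set $\mathcal Z$ of critical points of $V_*$ is finite, with size bounded in terms of $N$ and $d$. For $\mu_0$-almost every $\theta$, one of the following occurs.
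\begin{itemize}
\item[(a)] $\phi_k(\theta)$ converges to some $z\in\mathcal Z$.
\item[(b)] For some $w\in\mathcal W$, the sequence $\phi_k(\theta)-\frac12w\log t_k$ converges, and $t_k\nabla V_{u^k}(\phi_k(\theta))\to-w/2$.
\end{itemize}
Let $m_z$ and $m'_w$ be the $\mu_0$-masses of these outcomes. Then
\[
h_{\mu_k}(x)\longrightarrow\sum_{z\in\mathcal Z}m_z\tanh(z^\top x)+\sum_{w\in\mathcal W}m'_w\sign(w^\top x),
\]
locally uniformly outside the hyperplanes $w^\top x=0$ with $m'_w>0$.
\end{theorem}

The limit is atomic, so the interior optimality property of \cite{ns}, which concerns stationary measures with a density, does not apply to it. The next theorem shows what an initial density does provide.

\begin{theorem}[Second-order optimality]\label{thm:second}
In Theorem \ref{thm:main}, suppose that $\mu_0$ is absolutely continuous. Then almost surely $\nabla^2V_*(z)\succeq0$ whenever $m_z>0$, and
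\[
w=\operatorname*{argmin}_{v}\bigl\{\|v\|^2:\ y_jv^\top x_j\ge1\text{ for all $j$ with }y_jw^\top x_j>0\bigr\}
\]
whenever $m'_w>0$.
\end{theorem}

\subsection{Convergence Rate}
We return to a constant learning rate $\eta$ and put $\tau_\epsilon=\min\{k:g(\mu_k)^2\le\epsilon\}$. The descent lemma of \cite{ns} gives $\E[\tau_\epsilon]=O(1/(\eta\epsilon))$ when $\eta$ is at most a small multiple of $\epsilon$.

\begin{theorem}[Improved rate]\label{thm:rate}
Suppose Assumption \ref{as:sig} holds, and let $\mu_0=\frac1M\sum_{i=1}^M\delta_{\theta_i}$. For every dataset, there are constants $c_0,C>0$, independent of $\theta_1,\dots,\theta_M$, such that
\[
\E[\tau_\epsilon]\le\frac{C}{\eta\sqrt\epsilon}\qquad\text{for all }0<\epsilon\le1\text{ and }0<\eta\le c_0\epsilon.
\]
In particular, $\eta=c_0\epsilon$ gives $\E[\tau_\epsilon]=O(\epsilon^{-3/2})$.
\end{theorem}

This bound concerns the first accurate iterate, not an iterate with a prescribed index. The constant $C$ depends on the model, the data and $M$, so the result is not a dimension-free oracle bound. The next proposition shows that the dependence on $\eta$ and $\epsilon$ is sharp, and that finiteness of $M$ is needed.

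\begin{proposition}\label{prop:sharp}
Consider Example \ref{ex:lin} under Assumption \ref{as:sig}, with $N=d=1$ and $x_1\ne0$. There is $c>0$ such that the following hold for small $\epsilon$ and $\eta\le\epsilon$. If $\mu_0=\delta_0$, then $\tau_\epsilon\ge c/(\eta\sqrt\epsilon)$. If $\mu_0$ has density proportional to $(1+|\theta|)^{-4}$, then $\tau_\epsilon\ge c/(\eta\epsilon\log^4(1/\epsilon))$.
\end{proposition}

\section{Conclusion}
We strengthened the guarantee for SPGD from one approximately stationary iterate to convergence of the margins and, for linear base classifiers on generic inputs, of the classifier itself. We also obtained a sharp rate for finitely many particles. We do not claim global optimality of the limit. Convergence of the classifier on nongeneric inputs, and convergence of the margins for deep networks with unbounded parameters, remain open.

\begin{thebibliography}{99}\small
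\bibitem{ab} G. Andrews and J. M. Ball. Asymptotic behaviour and changes of phase in one-dimensional nonlinear viscoelasticity. \emph{J. Differential Equations}, 44, 1982.
\bibitem{arj} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
\bibitem{ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.
\bibitem{bs} J. M. Ball and Y. \c{S}eng\"ul. Quasistatic nonlinear viscoelasticity and gradient flows. \emph{J. Dynam. Differential Equations}, 27, 2015.
\bibitem{bt} D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.}, 10, 2000.
\bibitem{chizat} L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009, 2022.
\bibitem{cb18} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. In \emph{NeurIPS}, 2018.
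\bibitem{cb20} L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. In \emph{COLT}, 2020.
\bibitem{cccf} L. Chizat, M. Colombo, R. Colombo, and X. Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
\bibitem{dm} L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. \emph{Israel J. Math.}, 85, 1994.
\bibitem{dm2} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem{fat} I. Fatkhullin, J. Etesami, N. He, and N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka--\L{}ojasiewicz inequality. In \emph{NeurIPS}, 2022.
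\bibitem{hc} E. Huffman and A. Cohen. Long-time behavior of zero-noise mean-field Adam. arXiv:2611.01658, 2026.
\bibitem{jt} Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. In \emph{NeurIPS}, 2020.
\bibitem{kns} R. Kawata, A. Nitanda, and T. Suzuki. Finite-sample approximation of Hessian-guided perturbed Wasserstein gradient flows. arXiv:2610.10218, 2026.
\bibitem{kirby} J. Kirby. The theory of the exponential differential equations of semiabelian varieties. \emph{Selecta Math.}, 15, 2009.
\bibitem{kur} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48, 1998.
\bibitem{ky} H. J. Kushner and G. G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{lee} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In \emph{COLT}, 2016.
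\bibitem{luu} H. P. H. Luu et al. Non-geodesically-convex optimization in the Wasserstein space. arXiv:2406.00502, 2024.
\bibitem{ll} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. In \emph{ICLR}, 2020.
\bibitem{miller} C. Miller. Expansions of the real field with power functions. \emph{Ann. Pure Appl. Logic}, 68, 1994.
\bibitem{ns} A. Nitanda and T. Suzuki. Stochastic particle gradient descent for infinite ensembles. arXiv:1712.05438, 2017.
\bibitem{nws} A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. In \emph{AISTATS}, 2022.
\bibitem{pp} S. Park and R. L. Pego. Convergence and non-convergence in a nonlocal gradient flow. arXiv:2308.04281, 2023.
\bibitem{ppp} R. Petit, C. Poon, and G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
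\bibitem{sfbl} R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Ann. Statist.}, 26, 1998.
\bibitem{soudry} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem{tadic} V. B. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.}, 125, 2015.
\bibitem{wilkie} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9, 1996.
\bibitem{yks} N. Yamamoto, J. Kim, and T. Suzuki. Hessian-guided perturbed Wasserstein gradient flows for escaping saddle points. In \emph{NeurIPS}, 2025.
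\end{thebibliography}

\clearpage
\appendix
\renewcommand{\thetheorem}{\Alph{theorem}}
\renewcommand{\thelemma}{\Alph{lemma}}
\setcounter{theorem}{0}
\section*{Appendix}
Constants $c,C>0$ may change from line to line. The notation $a\asymp b$ means $cb\le a\le Cb$.

\section{Rigidity Property}
We use two known theorems.

\begin{theorem}[\cite{wilkie,dm}]\label{thm:omin}
A subset of Euclidean space described by finitely many equations and inequalities, formed from real constants, arithmetic operations and $\exp$, is a finite union of connected real-analytic submanifolds. Its number of connected components is bounded independently of the values of the constants.
\end{theorem}

Consequently, an analytic map that is constant along every germ of an analytic curve in such a set takes finitely many values on the set.

\begin{theorem}[{\cite[Theorem 3]{ax}}]\label{thm:ax}
Let $\Delta$ be a set of derivations of a field of characteristic zero, with common field of constants $C$. Let $z_1,\dots,z_b$ be linearly independent over $\Q$ modulo $C$, and let $w_i\ne0$ satisfy $Dw_i=w_iDz_i$ for all $D\in\Delta$. Then
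\[
\operatorname{trdeg}_C C(z_1,\dots,z_b,w_1,\dots,w_b)\ge b+\rank(Dz_i)_{i\le b,\,D\in\Delta}.
\]
\end{theorem}

Let $\M$ be the field of germs at $s=0$ of real meromorphic functions. A \emph{derivation} will mean any $\R$-linear derivation of $\M$, with no continuity requirement. For an analytic germ $z$, put
\[
\omega_D(z)=Dz-e^{-z}D(e^z).
\]
The map $\omega_D$ is additive, hence $\Q$-linear, and it vanishes on constants. It vanishes identically for $D=d/ds$.

\begin{lemma}\label{lem:ax}
Let $z_1,\dots,z_n$ be analytic germs, and let $p\in\M^n$ satisfy $\sum_ip_i\omega_D(z_i)=0$ for every derivation $D$. Then $p$ is an $\M$-linear combination of vectors $q\in\Q^n$ for which $q^\top z$ is constant. In particular, $\sum_ip_iz_i''=0$.
\end{lemma}

\begin{proof}
Reorder so that $z_1,\dots,z_b$ form a maximal family that is $\Q$-independent modulo $\R$. Write $z_i=\sum_{a\le b}q_{ia}z_a+\text{const}$ with $q_{ia}\in\Q$. Let $F=\R(z_a,e^{z_a}:a\le b)$ have transcendence degree $t$. The $\R$-linear derivations $F\to\M$ form an $\M$-vector space of dimension $t$, and each extends to $\M$.

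Consider the $\M$-linear map $D\mapsto(\omega_D(z_a))_{a\le b}$ on this space. An element of its kernel is determined by $(Dz_a)_{a\le b}$. Let $\Delta$ consist of all derivations of $\M$ that restrict to elements of the kernel. Since $d/ds\in\Delta$, its field of constants is $\R$. By Theorem \ref{thm:ax}, the kernel has dimension at most $t-b$, so the map is onto $\M^b$.

The hypothesis now gives $\sum_ip_iq_{ia}=0$ for every $a$. Therefore $p=\sum_ip_i(\mathbf e_i-\sum_aq_{ia}\mathbf e_a)$, where the $\mathbf e_i$ are the coordinate vectors. This is the required combination.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}(i)]
Let $\sigma$ lie in the closure of $\{(\tanh\ell_e^\top\theta)_{e\le q}:\theta\in\R^d\}$, and let $J=\{e:|\sigma_e|<1\}$. The range of a linear map is closed, so there is $\theta$ with $\sigma_e=\tanh\ell_e^\top\theta$ for all $e\in J$. We call $J$, together with the signs $(\sigma_e)_{e\notin J}$, the \emph{type} of $\sigma$. There are finitely many types. By the chain rule, every $a\in C_u$ equals $R(\sigma)$ for such a $\sigma$ satisfying
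\begin{equation}\label{eq:crit}
\sum_{e\in J}\pi_e\ell_e=0,\qquad \pi_e=\tfrac12(1-\sigma_e^2)\,r(u)^\top\partial_eR(\sigma).
\end{equation}

Fix a type and an analytic germ $(u(s),\theta(s))$ of solutions of \eqref{eq:crit}. Write $r=r(u)$, $a=R(\sigma)$ and $z_e=2\ell_e^\top\theta$. For $e\in J$ we have $\sigma_e=(e^{z_e}-1)/(e^{z_e}+1)$, and so $D\sigma_e=\frac12(1-\sigma_e^2)(Dz_e-\omega_D(z_e))$ for every derivation $D$. Equation \eqref{eq:crit} gives $\sum_e\pi_eDz_e=0$, and therefore
\begin{equation}\label{eq:key}
r^\top Da=-\sum_{e\in J}\pi_e\,\omega_D(z_e),\qquad \sum_{e\in J}\pi_ez_e''=0.
\end{equation}
If $u$ is constant, the choice $D=d/ds$ shows that $r^\top a$ is constant. Theorem \ref{thm:omin} gives (R1).

For (R2), we show that $U_m$ is finite. Fix a type for each $a_{ib}$. Equations \eqref{eq:Um} and \eqref{eq:crit} describe a set of points $(u,\beta_{ib},\theta_{ib})$ to which Theorem \ref{thm:omin} applies. It suffices to show that $u$ is constant along each analytic germ in this set.

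Apply $D$ to \eqref{eq:Um}. The terms with $D\beta_{ib}$ contribute nothing to $r^\top Du$, because
\[
\sum_b(D\beta_{ib})\,r^\top a_{ib}=(r^\top a_{i0})\,D\sum_b\beta_{ib}=0.
\]
With $p_{ibe}=m_i\beta_{ib}\pi_{ibe}$, the first identity in \eqref{eq:key} yields
\begin{equation}\label{eq:Du}
r^\top Du=-\sum_{i,b,e}p_{ibe}\,\omega_D(z_{ibe}).
\end{equation}
In particular $r^\top u'=0$, so $\sum_jl(u_j)$ is constant. Depending on the loss, this means that $\sum_je^{u_j/\alpha}$ or $\prod_j(1+e^{u_j/\alpha})$ is a real constant. In both cases, applying $D$ gives $\sum_jr_je^{-u_j/\alpha}D(e^{u_j/\alpha})=0$. Thus $r^\top Du=\sum_j\alpha r_j\omega_D(u_j/\alpha)$, and \eqref{eq:Du} becomes
\[
\sum_j\alpha r_j\,\omega_D(u_j/\alpha)+\sum_{i,b,e}p_{ibe}\,\omega_D(z_{ibe})=0\qquad\text{for every }D.
\]
Lemma \ref{lem:ax} gives $r^\top u''+\sum p_{ibe}z_{ibe}''=0$. The last sum vanishes by \eqref{eq:key}, so $r^\top u''=0$. Differentiating $r^\top u'=0$, we obtain $\sum_jl''(u_j)(u_j')^2=0$. Since $l''>0$, the vector $u$ is constant.
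\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}(ii)]
On a closed ball, the critical outputs are values of $H$ at critical points of $V_u$. An analytic function is locally constant on its critical set, by the finite-dimensional \L{}ojasiewicz inequality. Compactness gives (R1).

For (R2), fix $n$. Let $m$ range over $\R^n$, and let $\vartheta=(\beta_{ib},\theta_{ib})$ range over the affine space defined by $\sum_b\beta_{ib}=1$. Put
\[
u(m,\vartheta)=\sum_{i,b}m_i\beta_{ib}H(\theta_{ib}),\qquad \Lambda(m,\vartheta)=\tfrac1N\sum_jl(u_j(m,\vartheta)).
\]
For any ball, each element of $U_m$ equals $u(m,\vartheta)$ at a point where $\partial_\vartheta\Lambda=0$.

Suppose infinitely many elements of $U_m$ have the same loss $c$. Choose $n+2$ of them, $u^{(a)}=u(m,\vartheta^a)$, so that each has a coordinate value not occurring in the earlier ones. The measures $\sum_j\delta_{u^{(a)}_j}$ are then linearly independent. Moments determine finitely supported signed measures, so there is a set $P$ of $n+2$ exponents for which the matrix $\bigl(\sum_j(u_j^{(a)})^p\bigr)_{a,\,p\in P}$ is invertible.

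Fix $P$ and the coefficients $\gamma_p$ with $p\notin P$. The equations $\Lambda(m,\vartheta^a)=c$, $a\le n+2$, are affine in $\gamma_P=(\gamma_p)_{p\in P}$. On the open set where the matrix is invertible, they define a smooth map $\gamma_P=\mathcal T(m,c,\vartheta^1,\dots,\vartheta^{n+2})$. Where all $\partial_\vartheta\Lambda(m,\vartheta^a)$ vanish, implicit differentiation gives $\partial_{\vartheta^a}\mathcal T=0$, so $d\mathcal T$ has rank at most $n+1$. By Sard's theorem, the corresponding values $\gamma_P$ form a null set in $\R^{n+2}$.

For given $n$ and $P$, the set of coefficient sequences admitting such a configuration is a projection of a $\sigma$-compact set, hence measurable. It has probability zero by Fubini's theorem. A countable union over $n$ and $P$ completes the proof.
\end{proof}

\section{Convergence of the Margins}
Under Assumption \ref{as:smooth}, we have $\|\phi_{k+1}-\phi_k\|\le C\eta_k$ everywhere and $\|u^{k+1}-u^k\|\le C\eta_k$. Write $g_k=g(\mu_k)$ and $\Delta_k=\LS(\mu_{k+1})-\LS(\mu_k)$. Taylor's formula gives
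\[
\Delta_k=\int\nabla V_{u^k}(\phi_k)^\top(\phi_{k+1}-\phi_k)\,d\mu_0+O(\eta_k^2).
\]
Hence, with $\E_k$ denoting expectation given $j_0,\dots,j_{k-1}$,
\begin{equation}\label{eq:desc}
\E_k[\Delta_k]\le-\eta_kg_k^2+C\eta_k^2,\qquad |\Delta_k|\le C\eta_k(g_k+\eta_k).
\end{equation}
The first inequality is the descent lemma of \cite{ns}.

\begin{proof}[Proof of Proposition \ref{prop:last}]
By \eqref{eq:desc}, $\LS(\mu_k)+C\sum_{i\ge k}\eta_i^2$ is a bounded supermartingale, and $\E\sum_k\eta_kg_k^2<\infty$. Thus the loss converges. Put $b_k(\theta)=\|\nabla V_{u^k}(\phi_k(\theta))\|$. By Tonelli's theorem, almost surely $\sum_k\eta_kb_k(\theta)^2<\infty$ for $\mu_0$-almost every $\theta$.

Since $|b_{k+1}-b_k|\le C\eta_k$, we have $|b_{k+1}^3-b_k^3|\le C\eta_k(b_k^2+\eta_k^2)$, which is summable. So $b_k$ converges, and the limit is zero because $\sum\eta_k=\infty$. Bounded convergence gives $g_k\to0$.
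\end{proof}

\begin{lemma}\label{lem:crit}
Suppose Assumptions \ref{as:smooth} and \ref{as:step} hold and the problem is rigid on $\Theta_0$. Then $u^k$ converges almost surely on the event that every $\mu_k$ is supported in $\Theta_0$.
\end{lemma}

\begin{proof}
Fix a run in this event for which Proposition \ref{prop:last} holds. Let $v_k(\theta)=V_{u^k}(\phi_k(\theta))$, $\nu_k=v_{k\sharp}\mu_0$ and $\xi_k=(u^k,\nu_k)$. The $\nu_k$ are supported in a fixed compact interval. With the metric $\|u-u'\|+W_1(\nu,\nu')$, where $W_1$ is the Wasserstein distance, the sequence $\xi_k$ lies in a compact space and its steps tend to zero. Let $\Gamma$ be its set of accumulation points.

The set $\Sigma=\{(u,v):u\in[-1,1]^N,\ v\in\Sigma_u\}$ is a continuous image of a closed subset of $[-1,1]^N\times K$, so it is compact. Proposition \ref{prop:last} implies
\begin{equation}\label{eq:track}
\dist\bigl((u^k,v_k(\theta)),\Sigma\bigr)\to0\qquad\text{for $\mu_0$-almost every }\theta.
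\end{equation}

\emph{Step 1: accumulation points.} Let $(u,\nu)\in\Gamma$. Along a further subsequence, the law of $(H,\nabla H)(\phi_k)$ under $\mu_0$ converges to the law of some random element $(a,\Xi)$ of $K$. Since $g_k\to0$, we have $a\in C_u$ almost surely. Moreover, $a$ has mean $u$, and $r(u)^\top a$ has law $\nu$. Thus $\nu$ is supported in the finite set $\Sigma_u$. Condition on each value of $r(u)^\top a$ and apply Carath\'eodory's theorem to the conditional mean. This shows that $u\in U_m$, where $m$ lists the masses of the atoms of $\nu$.

\emph{Step 2: a point where atoms cannot split.} For each $n$, the elements of $\Gamma$ with at most $n$ atoms form a closed set. By Baire's theorem, the number of atoms is bounded on some nonempty relatively open set $O\subset\Gamma$. Choose $\bar\xi=(\bar u,\bar\nu)\in O$ with the largest number of atoms, and write $\bar\nu=\sum_{i=1}^nm_i\delta_{c_i}$.

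Suppose that $\xi_k$ does not converge to $\bar\xi$. Choose $\delta>0$ so that the points of $\Sigma_{\bar u}$ are more than $4\delta$ apart. Then choose $\rho_0>0$ so small that:
\begin{itemize}
\item every element of $\Gamma$ within $\rho_0$ of $\bar\xi$ lies in $O$;
\item $\Sigma_u$ lies within $\delta/2$ of $\Sigma_{\bar u}$ whenever $\|u-\bar u\|\le2\rho_0$;
\item $\dist(\xi_k,\bar\xi)>\rho_0$ infinitely often.
\end{itemize}
The second requirement can be met because $\Sigma$ is compact.

\emph{Step 3: conservation of the masses.} Fix $\rho\in(0,\rho_0)$. Take times $k_p\to\infty$ with $\xi_{k_p}\to\bar\xi$, and let $k'_p$ be the first later time with $\dist(\xi_k,\bar\xi)\ge\rho$. Along a subsequence, $\xi_{k'_p}$ converges to a point $\xi^\rho=(u^\rho,\nu^\rho)\in O$ at distance exactly $\rho$ from $\bar\xi$.

Let $\theta$ satisfy \eqref{eq:track}, and let $p$ be large. Throughout $[k_p,k_p']$, the value $v_k(\theta)$ stays within $\delta$ of $\Sigma_{\bar u}$ and moves by less than $\delta$ per step. It therefore stays within $\delta$ of a single point of $\Sigma_{\bar u}$.

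Let $\chi_i:\R\to[0,1]$ be continuous, equal to one on $[c_i-\delta,c_i+\delta]$, and zero outside $[c_i-2\delta,c_i+2\delta]$. Then $\chi_i(v_{k_p}(\theta))=\chi_i(v_{k'_p}(\theta))$ for large $p$. Bounded convergence gives $\int\chi_i\,d\nu^\rho=m_i$ for every $i$. The $\chi_i$ have disjoint supports, and $\nu^\rho$ has at most $n$ atoms. Hence its masses are exactly $m_1,\dots,m_n$.

By Step 1, $u^\rho\in U_m$, and its loss is $\lim\LS(\mu_k)$. By (R2) and (R1), only finitely many pairs $(u^\rho,\nu^\rho)$ are possible. But distinct values of $\rho$ give distinct pairs, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:margin}]
Part (i) follows from Theorem \ref{thm:rigid}(i) and Lemma \ref{lem:crit}. For (ii), let $\Theta_0$ be a centered ball of integer radius. Multiply $H$ by a smooth compactly supported cutoff with values in $[0,1]$ that equals one near $\Theta_0$. The modified problem satisfies Assumption \ref{as:smooth} and is rigid on $\Theta_0$. It produces the same measures on the event that all $\mu_k$ are supported in $\Theta_0$. Apply Lemma \ref{lem:crit} and take the union over the radii.
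\end{proof}

\section{Convergence of the Classifier}
Let $X$ be the matrix with rows $x_j^\top$. Genericity has the following consequences, which persist when rows of $X$ change sign.
\begin{itemize}
\item[(G1)] $\rank(QX)=\min(\rank Q,d)$ for every rational matrix $Q$ with $N$ columns. Indeed, some minor of that size is a nonzero polynomial in $X$ with rational coefficients.
\item[(G2)] Any $d$ or fewer inputs are linearly independent, and no $d+1$ inputs lie on an affine hyperplane. Both statements are special cases of (G1).
\item[(G3)] Let $w\in\mathcal W$ and $v_j=\sign(w^\top x_j)x_j$. The $v_j$ with $j\in A(w)$ are independent by (G2), and in the expansion $w=\sum_{j\in A(w)}\lambda_jv_j$ no $\lambda_j$ is zero. Indeed, if $\lambda_i=0$, then $w$ is a rational function over $\Q$ of the other inputs, and $w^\top v_i=1$ is an algebraic relation.
\end{itemize}

\begin{lemma}\label{lem:fin}
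For generic inputs and every $u$, the function $V_u$ has finitely many critical points, and their number is bounded in terms of $N$ and $d$.
\end{lemma}

\begin{proof}
Let $\theta(s)$ be an analytic germ of critical points, and let $L$ be the matrix with rows $\ell_j^\top=-y_jx_j^\top$. We use \eqref{eq:crit} and \eqref{eq:key} with $R=id$, so that $z=2L\theta$ and $\pi\neq0$. The value $r^\top a$ is constant, and thus $\sum_j\pi_j\omega_D(z_j)=0$ for all $D$.

By Lemma \ref{lem:ax}, $\pi=Q^\top b$ with $b\ne0$, where $Q$ is rational, has independent rows, and $QL\theta$ is constant. Equation \eqref{eq:crit} gives $b^\top QL=0$, so $\rank(QL)<\rank Q$. By (G1), $\rank(QL)=d$, and hence $\theta$ is constant. Theorem \ref{thm:omin} gives both claims.
\end{proof}

We use the following standard Lyapunov argument twice.

\begin{lemma}\label{lem:lyap}
Let $Z$ be a finite subset of a Euclidean space. Let $\|\xi_{k+1}-\xi_k\|\le\epsilon_k$, where $\epsilon_k\to0$ and $\sum\epsilon_k=\infty$. Suppose that real numbers $\Psi_k$ satisfy:
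\begin{itemize}
\item[(a)] $\Psi_k=o(\sum_{i<k}\epsilon_i)$;
\item[(b)] for each $z\in Z$ there is $\psi(z)\in\R$ such that $\Psi_k\to\psi(z)$ along every subsequence on which $\xi_k\to z$;
\item[(c)] for each $\delta>0$ there is $\kappa>0$ such that $\Psi_{k+1}-\Psi_k\ge\kappa\epsilon_k$ whenever $k$ is large and $\dist(\xi_k,Z)\ge\delta$.
\end{itemize}
Then $\xi_k$ converges to a point of $Z$.
\end{lemma}

\begin{proof}
By (a) and (c), every neighborhood of $Z$ is visited infinitely often. Take $\delta$ less than one fifth of all distances between distinct points of $Z$, and take $\kappa$ from (c). By (b), there is $\delta'<\delta/2$ such that $|\Psi_k-\psi(z)|<\kappa\delta/2$ when $k$ is large and $\|\xi_k-z\|<2\delta'$.

Let $k<k'$ be consecutive late visits to the $\delta'$-neighborhood of $Z$, near $z$ and $z'$ respectively. If the distance to $Z$ stays below $2\delta$ in between, then $z'=z$. Otherwise, $\Psi$ increases at every step from $k+1$ to $k'$, and it gains at least $\kappa\delta$ while the distance falls from $2\delta$ to $\delta$. Then $\psi(z')>\psi(z)$, which can happen only finitely often. So $\xi_k$ eventually stays within $2\delta$ of one point of $Z$. Since $\delta$ is arbitrarily small, it converges.
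\end{proof}

For $\chi_k=1$ and for $\chi_k=1/t_k$, the series
\begin{equation}\label{eq:noise}
\sum_k\eta_k\chi_k\bigl(N\mathbf 1[j_k=j]-1\bigr),\qquad j=1,\dots,N,
\end{equation}
have independent centered terms with summable variances, so they converge almost surely. For the rest of this section, fix a run for which they converge and the conclusions of Proposition \ref{prop:last} and Theorem \ref{thm:margin}(i) hold.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The claim about $\mathcal Z$ is Lemma \ref{lem:fin}. Fix a particle $\theta_k=\phi_k(\theta)$ with $\nabla V_{u^k}(\theta_k)\to0$.

\emph{Step 1: the dichotomy.} Every accumulation point $a$ of $H(\theta_k)$ satisfies $\sum_jr_j(u^*)(1-a_j^2)y_jx_j=0$. If $a\notin\{-1,1\}^N$, this is a nontrivial linear relation. By (G2), the $x_j$ with $|a_j|<1$ then span $\R^d$. Thus $\theta_k$ converges along the subsequence, and $a\in H(\mathcal Z)$.

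So $H(\theta_k)$ has finitely many accumulation points. Its steps tend to zero, and hence it converges. Either case (a) holds, or there are signs $s_j$ such that the vectors $v_j=s_jx_j$ satisfy $v_j^\top\theta_k\to+\infty$ for all $j$. Assume the latter.

\emph{Step 2: removal of the noise.} Put $c_j=8r_j(u^*)y_js_j\neq0$ and
\[
W(\zeta)=\sum_jc_je^{-v_j^\top\zeta},\qquad P_j(\zeta)=c_je^{-v_j^\top\zeta}v_j,\qquad E(\zeta)=\max_je^{-v_j^\top\zeta}.
\]
Let $P=\sum_jP_j=-\nabla W$. Since $\tanh'(t)\sim4e^{-2t}$ as $t\to\infty$, the update \eqref{eq:spgd} reads
\[
2\theta_{k+1}=2\theta_k+\eta_k\bigl(NP_{j_k}(2\theta_k)+o(E(2\theta_k))\bigr).
\]
Let $\sigma_{kj}\to0$ be the tail of \eqref{eq:noise} from index $k$, with $\chi\equiv1$. Following the perturbed-state method \cite{ky}, set $\zeta_k=2\theta_k+\sum_j\sigma_{kj}P_j(2\theta_k)$. Then $\zeta_k-2\theta_k\to0$. The increments of $\sigma_{kj}$ cancel the sampling noise, and $P_j(2\theta_{k+1})-P_j(2\theta_k)=O(\eta_kE(2\theta_k)^2)$. Writing $E_k=E(\zeta_k)$, we obtain
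\begin{equation}\label{eq:rec}
\zeta_{k+1}=\zeta_k+\eta_k\bigl(P(\zeta_k)+o(E_k)\bigr).
\end{equation}

\emph{Step 3: the speed of escape.} Let $\rho_k=\|\zeta_k\|\to\infty$ and $\xi_k=\zeta_k/\rho_k$, and put $\gamma(\xi)=\min_jv_j^\top\xi$. Take any subsequence along which $\xi_k\to\xi$ and $e^{-v_j^\top\zeta_k}/E_k\to b_j$ for all $j$. Some $b_j$ equals one, and
\begin{equation}\label{eq:active}
b_j>0\quad\Longrightarrow\quad v_j^\top\xi=\gamma(\xi).
\end{equation}
By (G2), the $v_j$ with $b_j>0$ number at most $d$ and are independent. Thus $\sum_jc_jb_jv_j\ne0$, and it follows that $\|P(\zeta_k)\|\asymp E_k$ for large $k$.

Let $W_k=W(\zeta_k)$. By \eqref{eq:rec},
\[
W_k-W_{k+1}=\eta_k\bigl(\|P(\zeta_k)\|^2+o(E_k^2)\bigr)\asymp\eta_kE_k^2,\qquad |E_{k+1}-E_k|\le C\eta_kE_k^2.
\]
Both $W_k$ and $E_k$ tend to zero, so summing from $k$ onward gives $W_k\ge cE_k$. Hence $W_k\asymp E_k$, although the $c_j$ may have mixed signs. The vectors $p_k=P(\zeta_k)/W_k$ satisfy $\|p_k\|\asymp1$, and
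\begin{equation}\label{eq:W}
1/W_{k+1}-1/W_k=\eta_k\bigl(\|p_k\|^2+o(1)\bigr).
\end{equation}
Therefore $W_k\asymp1/t_k$. With $\tilde\eta_k=\eta_kW_k$, we have
\begin{equation}\label{eq:slow}
\zeta_{k+1}=\zeta_k+\tilde\eta_k(p_k+o(1)),\qquad \sum_{i<k}\tilde\eta_i\asymp\log t_k,\qquad \rho_k\gamma(\xi_k)=\log t_k+O(1).
\end{equation}
In particular, $\rho_k\asymp\log t_k$ and $\liminf\gamma(\xi_k)>0$.

\emph{Step 4: the direction.} The vector $p_k$ is an affine combination of the $v_j$ with bounded coefficients $c_je^{-v_j^\top\zeta_k}/W_k$. By \eqref{eq:active}, at every accumulation point $(\xi,p)$ of $(\xi_k,p_k)$, the vector $p$ is an affine combination of those $v_j$ with $v_j^\top\xi=\gamma(\xi)$. So $\xi^\top p=\gamma(\xi)>0$. If $p$ is parallel to $\xi$, then $\xi/\gamma(\xi)\in\mathcal W$.

Let $\Psi_k=-(\log W_k)/\rho_k$. Then $\Psi_k=\gamma(\xi_k)+o(1)=\xi_k^\top p_k+o(1)$. The increment of $-\log W_k$ is $\tilde\eta_k(\|p_k\|^2+o(1))$, and that of $\rho_k$ is $\tilde\eta_k(\xi_k^\top p_k+o(1))$. Hence
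\[
\Psi_{k+1}-\Psi_k=\frac{\tilde\eta_k}{\rho_k}\Bigl(\|p_k\|^2-(\xi_k^\top p_k)^2+o(1)\Bigr),\qquad \|\xi_{k+1}-\xi_k\|\le C\frac{\tilde\eta_k}{\rho_k}.
\]
The series $\sum\tilde\eta_k/\rho_k$ diverges, because $\log\rho_k\to\infty$. Put $Z=\{w/\|w\|:w\in\mathcal W\}$. By the description of the accumulation points, the bracket is bounded below by a positive constant when $k$ is large and $\dist(\xi_k,Z)\ge\delta$. Lemma \ref{lem:lyap} shows that $\xi_k$ converges to a point of $Z$. By \eqref{eq:slow}, $\zeta_k/\log t_k\to w$ for some $w\in\mathcal W$.

\emph{Step 5: the offset.} Let $A=A(w)$ and $w=\sum_{j\in A}\lambda_jv_j$. For $j\notin A$, we have $e^{-v_j^\top\zeta_k}=O(t_k^{-1-\delta})$ for some $\delta>0$. These terms are $o(E_k)$, so we may drop them from $W$ and $P$ without affecting \eqref{eq:rec}, \eqref{eq:W} or \eqref{eq:slow}. For $j\in A$, put
\[
\beta_{kj}=c_je^{-v_j^\top\zeta_k}/W_k,\qquad \bar\beta_j=\lambda_j/\|w\|^2,\qquad \bar p=w/\|w\|^2.
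\]
Both $\beta_k$ and $\bar\beta$ have coordinate sum one. Also $p_k=\sum_j\beta_{kj}v_j$, $\bar p=\sum_j\bar\beta_jv_j$, and $\bar p^\top p_k=\|\bar p\|^2$. Now take
\[
\Psi_k=-\log W_k-\bar p^\top\zeta_k=\sum_{j\in A}\bar\beta_j\log|\beta_{kj}/c_j|.
\]
The first expression gives $\Psi_k=o(\log t_k)$ and $\Psi_{k+1}-\Psi_k=\tilde\eta_k(\|p_k-\bar p\|^2+o(1))$. The second is a function of $\beta_k$ that is continuous at $\bar\beta$, by (G3). Independence of the $v_j$ gives $\|p_k-\bar p\|\ge c\|\beta_k-\bar\beta\|$. Finally, $\|\beta_{k+1}-\beta_k\|\le C\tilde\eta_k$. Lemma \ref{lem:lyap} with $Z=\{\bar\beta\}$ yields $\beta_k\to\bar\beta$.

Now \eqref{eq:W} gives $t_kW_k\to\|w\|^2$, and so
\begin{equation}\label{eq:lambda}
t_k\,c_je^{-2v_j^\top\theta_k}\to\lambda_j\qquad(j\in A).
\end{equation}
Thus $v_j^\top(\theta_k-\frac12w\log t_k)$ converges for $j\in A$. By \eqref{eq:spgd}, the component of $\theta_k$ orthogonal to these $v_j$ has increments $O(\eta_kt_k^{-1-\delta})$, which are summable. So $\theta_k-\frac12w\log t_k$ converges. Equation \eqref{eq:lambda} also gives $t_k\nabla V_{u^k}(\theta_k)\to-\frac12\sum_j\lambda_jv_j=-w/2$. This proves (b).

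\emph{Step 6: the classifier.} Fix a compact set that avoids the stated hyperplanes. For $\mu_0$-almost every particle, $\tanh(\theta_k^\top x)$ converges uniformly on this set to $\tanh(z^\top x)$ or $\sign(w^\top x)$. Bounded convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}]
Each $T_k$ is analytic and has Jacobian determinant one at the origin. It is therefore a local diffeomorphism outside a null set, and preimages of null sets are null. Hence every $\mu_k$ is absolutely continuous.

We treat both cases of Theorem \ref{thm:main} together.
\begin{itemize}
\item In case (a), put $o_k=z$, $\chi_k=1$ and $B_j=r_j(u^*)\nabla^2H_j(z)$.
\item In case (b), put $o_k=\frac12w\log t_k+z$, where $z$ is the limiting offset of the particle, and $\chi_k=1/t_k$. Let $B_j=\lambda_jv_jv_j^\top$ for $j\in A(w)$, and $B_j=0$ otherwise.
\end{itemize}
In both cases,
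\begin{equation}\label{eq:hess}
\lim_{\delta\to0}\ \limsup_{k\to\infty}\ \sup_{\|\theta-o_k\|\le\delta}\bigl\|\chi_k^{-1}r_j(u^k)\nabla^2H_j(\theta)-B_j\bigr\|=0.
\end{equation}
In case (b), this follows from \eqref{eq:lambda} and $\tanh''(t)\sim-8e^{-2t}$. Let $B=\sum_jB_j$ and $\hat\eta_k=\eta_k\chi_k$, so that $\sum\hat\eta_k=\infty$. By \eqref{eq:noise}, the matrices $S_k=\sum_{i\ge k}\hat\eta_i(NB_{j_i}-B)$ tend to zero.

Suppose that $B$ has negative eigenvalues, all at most $-b<0$. Let $\Pi$ be the orthogonal projection onto the sum of their eigenspaces. Consider two orbits of the maps $T_k$ that stay within $\delta$ of $o_k$ for all $k\ge k_0$, and let $e_k$ be their difference. By \eqref{eq:hess},
\[
e_{k+1}=\bigl(I-\hat\eta_k(NB_{j_k}+R_k)\bigr)e_k,
\]
where $\|R_k\|$ is as small as we wish if $\delta$ is small and $k_0$ is large. Put $f_k=(I-S_k)e_k$. Using $S_k=S_{k+1}+\hat\eta_k(NB_{j_k}-B)$, we find
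\[
\|f_{k+1}-(I-\hat\eta_kB)f_k\|\le C\hat\eta_k\bigl(\|R_k\|+\|S_k\|+\|S_{k+1}\|\bigr)\|f_k\|.
\]
Fix $\delta$ so that, for all large $k_0$ and all $k\ge k_0$, the right side is at most $\frac b8\hat\eta_k\|f_k\|$. We may also assume $\|S_k\|\le1/4$ and $\hat\eta_k\|B\|\le1$.

Let $q_k=\|\Pi f_k\|-\|f_k-\Pi f_k\|$. If $q_k\ge0$, then $\|f_k\|\le2\|\Pi f_k\|$, and
\[
q_{k+1}\ge q_k+b\hat\eta_k\|\Pi f_k\|-\tfrac b4\hat\eta_k\|f_k\|\ge(1+b\hat\eta_k/2)\,q_k.
\]
If $e_{k_0}$ were a nonzero vector in the range of $\Pi$, then $q_{k_0}>0$ and $q_k\to\infty$. This contradicts $\|e_k\|\le2\delta$.

Hence the closed set of positions at time $k_0$ whose orbits stay within $\delta$ of $o_k$ meets each line parallel to a fixed nonzero vector in the range of $\Pi$ at most once. It is Lebesgue null, and so $\mu_{k_0}$-null. Taking the union over $k_0$, we see that the set of particles with $\limsup\|\phi_k(\theta)-o_k\|<\delta$ is $\mu_0$-null.

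There are finitely many limits in case (a). In case (b), for each $w$, the possible offsets $z$ are covered by countably many of the associated open $\delta$-balls. Therefore $B\succeq0$ for $\mu_0$-almost every particle.

In case (a), $B=\nabla^2V_*(z)$. In case (b), $B\succeq0$ and (G3) force $\lambda_j>0$ for all $j\in A(w)$. By \eqref{eq:lambda}, $c_j>0$, that is, $s_j=y_j$ on $A(w)$. So $w=\sum_{j\in A(w)}\lambda_jy_jx_j$ with positive coefficients, and $y_jw^\top x_j=1$ on $A(w)$. Moreover, $y_jw^\top x_j\ge1$ on every correctly classified example. These are the Karush--Kuhn--Tucker conditions of the stated strictly convex problem.
\end{proof}

\section{Convergence Rate}
In this section, \emph{definable} refers to the expansion of the real field by all restricted analytic functions and all real power functions on $(0,\infty)$.

\begin{theorem}[\cite{miller,dm2}]\label{thm:poly}
This structure is o-minimal. Derivatives of definable functions are definable, and a definable family of nonempty sets has a definable selection. A definable function $f:(1,\infty)\to\R$ that is not eventually zero is eventually $\mathcal C^1$, and satisfies $f(s)\sim cs^a$ and $sf'(s)/f(s)\to a$ as $s\to\infty$, for some $c\neq0$ and $a\in\R$.
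\end{theorem}

\begin{lemma}\label{lem:loj}
Suppose Assumption \ref{as:sig} holds, and fix $M$. There are a finite set $\mathcal C\subset\R$ and a constant $C_1$ such that $\dist(\LS(\mu),\mathcal C)\le C_1g(\mu)$ for all $\mu=\frac1M\sum_{i=1}^M\delta_{\theta_i}$.
\end{lemma}

\begin{proof}
Let $F(\vartheta)=\LS(\mu)$ for $\vartheta=(\theta_1,\dots,\theta_M)$. Then $\|\nabla F\|\le g(\mu)$. Use the coordinates $Y_a=e^{\vartheta_a}$. Each $\tanh\ell_e^\top\theta_i$ is a rational function of a product of real powers of the $Y_a$, and $l$ is evaluated only on $[-1,1]$. So $F$ and $\partial F/\partial\vartheta_a=Y_a\,\partial F/\partial Y_a$ are definable functions of $Y$.

Fix $c\in\R$. We claim that for some $s>1$,
\[
|F-c|<1/s\quad\Longrightarrow\quad|F-c|\le s\|\nabla F\|.
\]
Otherwise, Theorem \ref{thm:poly} gives a definable curve $Y(s)$ along which $f(s)=F(\vartheta(s))-c$ satisfies $s\|\nabla F\|<|f(s)|<1/s$. Then $sf'/f\to a\le-1$. On the other hand, each $s\vartheta_a'=sY_a'/Y_a$ is bounded for large $s$. So $s|f'|\le C\|\nabla F\|\le C|f|/s$, a contradiction.

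The closure of the range of $F$ is compact. Cover it by finitely many of the intervals given by the claim, and let $\mathcal C$ be the set of their centers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\Phi(y)=\sum_{c\in\mathcal C}\arctan((y-c)/\sqrt\epsilon)$. Then
\[
\Phi'(y)=\sum_{c\in\mathcal C}\frac{\sqrt\epsilon}{\epsilon+(y-c)^2},\qquad |\Phi''|\le\Phi'/\sqrt\epsilon.
\]
Hence $\Phi(y+\Delta)\le\Phi(y)+\Phi'(y)(\Delta+2\Delta^2/\sqrt\epsilon)$ whenever $|\Delta|\le\sqrt\epsilon$.

Let $k<\tau_\epsilon$, so that $\epsilon<g_k^2\le C$. If $c_0$ is small and $\eta\le c_0\epsilon$, then \eqref{eq:desc} gives $|\Delta_k|\le C\eta g_k\le\sqrt\epsilon$ and
\[
\E_k\bigl[\Delta_k+2\Delta_k^2/\sqrt\epsilon\bigr]\le-\eta g_k^2+C\eta^2+C\eta^2g_k^2/\sqrt\epsilon\le-\eta g_k^2/2.
\]
By Lemma \ref{lem:loj},
\[
g_k^2\,\Phi'(\LS(\mu_k))\ge\frac{\sqrt\epsilon\,g_k^2}{\epsilon+C_1^2g_k^2}\ge\frac{\sqrt\epsilon}{1+C_1^2}.
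\]
Thus, before time $\tau_\epsilon$, the conditional mean of $\Phi(\LS(\mu_k))$ decreases by at least $\eta\sqrt\epsilon/(2+2C_1^2)$ per step. The range of $\Phi$ has length $\pi|\mathcal C|$. Summing up to $\min(\tau_\epsilon,T)$ and letting $T\to\infty$, we obtain
\[
\E[\tau_\epsilon]\le\frac{2\pi|\mathcal C|(1+C_1^2)}{\eta\sqrt\epsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Rescaling $\theta$ and $\eta$ changes only constants, so assume $x_1=y_1=1$. The update is deterministic:
\[
\theta_{i+1}=\theta_i+\eta\,l'(u^i)/\cosh^2\theta_i,\qquad l'(u^i)\asymp1.
\]
Let $G(\theta)=\int_0^\theta\cosh^2$, so that $\cosh^2\theta\asymp1+|G(\theta)|$. Each step satisfies
\begin{equation}\label{eq:G}
G(\theta_{i+1})-G(\theta_i)=\eta\,l'(u^i)+O\bigl(\eta(\theta_{i+1}-\theta_i)\bigr).
\end{equation}
Put $t=2+\eta k$. If $\mu_0=\delta_0$, then \eqref{eq:G} gives $G(\theta_k)=O(t)$. Hence $g_k\ge c/t$, which proves the first claim.

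For the second, suppose $\eta k\le1/\epsilon$. Consider the initial points with $|G(\theta_0)+\eta\sum_{i<k}l'(u^i)|\le1$. They form an interval of length at least $c/t$ on which $|\theta_0|\le C\log t$. Its $\mu_0$-mass is therefore at least $c/(t\log^4t)$.

On this interval $\eta|\theta_0|=O(1)$, because $\eta\le\epsilon$. Summing \eqref{eq:G} gives $|G(\theta_k)|\le C+C\eta|\theta_k|$, and so $|\theta_k|\le C$. These particles have gradient bounded away from zero at time $k$. Thus $g_k^2\ge c/(t\log^4t)$, which exceeds $\epsilon$ as long as $t\le c'/(\epsilon\log^4(1/\epsilon))$.
\end{proof}

\end{document}
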